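\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\Nb}{\mathcal{W}}

\begin{document}
\title{Gaussian Mixture Reduction without Cycles:\\ A Converse for Composite Transportation Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clustering-based methods reduce a Gaussian mixture by repeatedly assigning each component to its nearest center and then updating the centers. When both steps minimize the same cost, the iteration decreases a composite transportation divergence (CTD) and terminates. An iteration need not have such an objective in order to terminate, however, so other combinations of the two steps might be equally safe. In this paper, we prove that there are none. For every analytic, nondegenerate assignment divergence and every regular update rule, either the iteration coincides with the majorization-minimization algorithm of an essentially unique CTD, or it cycles on a nonempty open set of inputs. We then find all assignment rules that always terminate with the three common updates. For moment matching they are indexed by a convex function of the first two moments, and for the Wasserstein barycenter by a convex function of the mean and the root total variance. For the barycenter under the integrated squared error there is only one. We also determine the affine invariant rules for moment matching, and give a mixture of four univariate Gaussians on which Wasserstein assignment with moment matching never stops.
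\end{abstract}

\section{Introduction}
\IEEEPARstart{G}{aussian} mixtures serve as approximate densities in filtering and belief propagation, where their order grows with each recursion. Let $\phi_x=\phi(\cdot\,;\mu_x,\Sigma_x)$ be the $d$-dimensional Gaussian density with parameter $x$. Gaussian mixture reduction (GMR) replaces an original mixture $\sum_{n=1}^N w_n\phi_{x_n}$ by a reduced mixture $\sum_{m=1}^M\widetilde w_m\phi_{\theta_m}$ with $M<N$.

Clustering-based methods \cite{goldberger,davis,schieferdecker,assa} compute the centers $\theta_m$ in the manner of the $k$-means algorithm \cite{lloyd}. Such a method is specified by two choices: a divergence $a(x,\theta)$ for assigning components to centers, and a rule $U$ for turning a cluster into a new center. Zhang, Zhang, and Chen \cite{zzc} showed that when $U$ is the barycenter under $a$, the method is a majorization-minimization (MM) algorithm for a composite transportation divergence (CTD), and therefore converges. They warned that this guarantee is lost for other pairs, such as Wasserstein assignment with moment matching.

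We ask which pairs $(a,U)$ actually terminate on every input. The lack of a common objective does not settle this. The iteration has finitely many states, so it terminates whenever it has no cycle, and the absence of cycles only supplies some ordering of the states for each input. There is no evident reason for all these orderings to come from one sum of componentwise costs. Our contributions are as follows.

\begin{itemize}
\item \textbf{A converse theorem}. Under the regularity conditions of Section~\ref{sec:class}, if a method has no cycle at a single order $M\ge3$, then it is the MM algorithm of a CTD. The update may be nonlinear, and we do not assume that it minimizes anything. The cost function is constructed in the proof and is unique up to a constant factor.
\item \textbf{Complete lists of assignment rules}. We find all terminating assignments for moment matching, the Wasserstein barycenter, and the integrated squared error (ISE) barycenter. The lists contain cost functions beyond the usual ones, including a one-parameter affine invariant family through the Kullback--Leibler (KL) divergence.
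\item \textbf{Stable non-convergence}. With moment matching, the Wasserstein, ISE, reverse KL, Jeffreys, Hellinger, and Cauchy--Schwarz assignments all cycle, for every $d\ge1$ and $M\ge2$. The cycles survive perturbation of the input and weak entropic regularization.
\end{itemize}

Section~\ref{sec:existing} reviews earlier work. Section~\ref{sec:main} states the results, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Existing results on convergence}\label{sec:existing}
Three lines of work are related to our question.

\subsection{Sufficient conditions}
Finite termination of $k$-means-type algorithms with a common objective is classical \cite{selim}. Banerjee \emph{et al.} \cite{bmdg} proved it for mean updates with any Bregman divergence
\[
B_F(x,\theta)=F(x)-F(\theta)-\nabla F(\theta)^\top(x-\theta).
\]
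For GMR with a general cost $c$, \cite{zzc} identified the objective
\begin{equation}\label{eq:J}
\mathcal J_c(\theta_1,\ldots,\theta_M)=\sum_n w_n\min_m c(x_n,\theta_m)
\end{equation}
as the CTD to the original mixture, minimized over the reduced weights. D'Ortenzio and Manes \cite{dortenzio} showed by examples that mixing dissimilarities within one reduction procedure can give poor approximations. None of these results is a necessary condition for termination.

\subsection{Characterizations of cost functions}
Under smoothness conditions, the mean minimizes the average cost for all distributions only if the cost is a Bregman divergence \cite{savage,bgw}; see \cite{chodrow} for a recent related characterization. For estimators other than the mean, Osband's principle \cite{osband,fissler} says that the gradient of such a cost is a matrix multiple of the estimating function.

These are the closest results to ours. They assume that the update minimizes a sum of costs, or that such sums satisfy an identity. In contrast, we assume only that the algorithm stops, and derive both the cost and Osband's relation.

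\subsection{Cycles and symmetry}
Threshold networks with symmetric weights have periods at most two \cite{goles}. In consumer theory, the absence of certain preference cycles is equivalent to a symmetry condition that yields a utility function \cite{hurwicz}. Our proof owes its outline to these ideas: we simulate a threshold network by a mixture, deduce symmetry from the absence of cycles, and integrate. We do not use the results themselves.

\section{Characterization of Terminating Methods}\label{sec:main}
\subsection{The class of algorithms}\label{sec:class}
Let $\Theta\subset\R^D$ be open and convex, with $D\ge2$. For Gaussians, $D=d+d(d+1)/2$, and we use either the coordinates $(\mu,\Sigma)$ or the \emph{moment coordinates} $(\mu,\Sigma+\mu\mu^\top)$. The definitions below do not depend on this choice. Analytic means real analytic. Unless marked otherwise, $\nabla$ and the exterior derivative $\mathrm d$ act on $\theta$.

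\begin{definition}[Divergence]
A divergence is an analytic function $a:\Theta\times\Theta\to[0,\infty)$ that vanishes exactly on the diagonal and has $H_a(\theta)=\nabla^2a(x,\theta)|_{x=\theta}\succ0$. Two divergences $a$ and $c$ are \emph{equivalent} if, for all $x,\theta,\theta'$,
\[
a(x,\theta)<a(x,\theta')\iff c(x,\theta)<c(x,\theta').
\]
\end{definition}

Equivalent divergences make identical assignments. The KL divergence, the squared Wasserstein distance $W_2^2$, and the ISE $\|\phi_x-\phi_\theta\|_{L^2}^2$ are divergences, as are the others in Section~\ref{sec:common}.

A cluster is a nonzero measure $\nu=\sum_n w_n\delta_{x_n}$ with finitely many weights $w_n\ge0$. We write $f_\nu(\theta)=\sum_n w_nf(x_n,\theta)$. An update rule assigns a center $U(\nu)\in\Theta$ to each cluster and is unchanged when $\nu$ is rescaled. It is a \emph{barycenter} under $c$ if $U(\nu)$ minimizes $c_\nu$ for every $\nu$.

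\begin{definition}[Smooth and regular updates]
The rule $U$ is \emph{smooth} if there is an analytic influence function $\psi:\Theta\times\Theta\to\R^D$, vanishing exactly on the diagonal and with $\partial_x\psi=I$ there, such that
\begin{equation}\label{eq:influence}
U\Big(\delta_\theta+\sum_{i=1}^k\epsilon_i\delta_{x_i}\Big)=\theta+\sum_{i=1}^k\epsilon_i\psi(x_i,\theta)+O(\|\epsilon\|^2),\qquad \epsilon_i\ge0,
\end{equation}
for each $\theta$ and $k$, uniformly for $x_i$ in compact sets. It is \emph{regular} if, in addition, for every $\nu$ the point $U(\nu)$ is the only zero of $\psi_\nu$ and the Jacobian of $\psi_\nu$ is nonsingular there.
\end{definition}

By the implicit function theorem, a regular rule is analytic in the weights and components. Moment matching is the mean in moment coordinates, and is regular with $\psi=x-\theta$. The Wasserstein barycenter is regular with $\psi=-H_b^{-1}\nabla b$, where $b=W_2^2$. Indeed, $b_\nu$ has a positive definite Hessian in $(\mu,\Sigma)$, and it attains its minimum at a nondegenerate Gaussian \cite[Theorem 6.1]{agueh}. The ISE barycenter need not be unique, but every selection of it is smooth (Appendix~\ref{app:ise}).

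Given a mixture and $M$ initial centers, the algorithm $\Alg(a,U)$ repeats two steps.
\begin{itemize}
\item \emph{Assignment step:} Put $x_n$ in the cluster $m$ minimizing $a(x_n,\theta_m)$, taking the smallest index in a tie.
\item \emph{Update step:} Replace the center of each nonempty cluster $\nu$ by $U(\nu)$.
\end{itemize}
It \emph{terminates at order $M$} if the centers are eventually constant for every mixture and every choice of $M$ initial centers. A \emph{strict cycle of order $M$} is a run whose partitions form a nonconstant periodic sequence, with $M$ nonempty clusters and a unique nearest center for every component at every step. Conventions about ties and empty clusters cannot remove such a cycle.

\subsection{Termination and the CTD}
\begin{theorem}[Converse theorem]\label{thm:main}
Let $a$ be a divergence and $U$ a regular update. The following are equivalent.
\begin{enumerate}
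\item For some $M\ge3$, $\Alg(a,U)$ has no strict cycle of order $M$.
\item $\Alg(a,U)$ terminates at every order.
\item $U$ is the barycenter under a divergence $c$ equivalent to $a$. That is, $\Alg(a,U)$ is the MM algorithm for the CTD with cost $c$.
\end{enumerate}
The divergence $c$ is unique up to a positive constant factor.
\end{theorem}

The implication from 3) to 2) is the known descent argument. The main step in the converse is the next proposition, which needs only a smooth update. Both results are proved in Appendix~\ref{app:main}.

\begin{proposition}[Construction of the cost]\label{prop:cost}
Let $a$ be a divergence and $U$ a smooth update. Suppose that $\Alg(a,U)$ has no strict cycle of order $M$, where either $M\ge3$, or $M=2$ and $U$ is the mean. Then $a$ is equivalent to a divergence $c$ such that, for some analytic $g>0$,
\begin{equation}\label{eq:osband}
\nabla c(x,\theta)=-g(\theta)H_a(\theta)\psi(x,\theta).
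\end{equation}
\end{proposition}

The intuition is as follows. We hold each center nearly fixed with a heavy component, and place light components close to the boundaries between clusters. When a light component changes sides, it moves two centers slightly, and may make other light components change sides. We show that these interactions produce an exact cycle whenever a certain matrix has an eigenvalue outside $[0,\infty)$. With one mobile center, this restriction forces $-\nabla a=\rho H_a\psi$ for a scalar function $\rho(x,\theta)$. With two mobile centers, it forces $\rho$ to be a function of $\theta$ times a function of $x$ and $a(x,\theta)$. The latter factor disappears on passing to an equivalent divergence.

When the conditions of Theorem~\ref{thm:main} fail, they fail on more than exceptional inputs. The failure also extends to the soft algorithm with regularization $\lambda>0$, which divides $w_n$ among the clusters in proportion to $\exp\{-a(x_n,\theta_m)/\lambda\}$, as in \cite{zzc}.

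\begin{corollary}[Stability of cycles]\label{cor:stable}
Suppose $U$ is regular and $\Alg(a,U)$ has a strict cycle of order $M$. Then it cycles on a nonempty open set of weights, components, and initial centers, and also on some equally weighted mixture. There is an input on which the soft algorithm fails to converge for all sufficiently small $\lambda$.
\end{corollary}

\subsection{The three common update rules}
We now identify the terminating assignments for the three updates considered in \cite{zzc}. The proofs are in Appendix~\ref{app:class}.

\begin{theorem}[Moment matching]\label{thm:mean}
Let $U$ be the mean on $\Theta$, let $a$ be a divergence, and fix $M\ge2$. If $a$ is equivalent to $B_F$ for an analytic $F$ with $\nabla^2F\succ0$, then $\Alg(a,U)$ terminates at order $M$. Otherwise it has a strict cycle of order $M$.
\end{theorem}

For Gaussians, $F$ is a function of the moment coordinates. To state the next result, write $\theta=(\mu,\Sigma)$, $r=(\tr\Sigma)^{1/2}$, and $y=(\mu,r)$, and define $r_x$ and $y_x$ in the same way.

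\begin{theorem}[Wasserstein barycenter]\label{thm:w2}
Let $U$ be the Wasserstein barycenter, let $a$ be a divergence, and fix $M\ge3$. Then $\Alg(a,U)$ terminates at order $M$ if and only if $a$ is equivalent to
\begin{equation}\label{eq:cF}
c_F(x,\theta)=B_F(y_x,y)+\partial_rF(y)\Big\{r_x-r^{-1}\tr\big(\Sigma_x^{1/2}\Sigma\Sigma_x^{1/2}\big)^{1/2}\Big\}
\end{equation}
for an analytic $F$ on $\R^d\times(0,\infty)$ with $\nabla^2F\succ0$ and, when $d\ge2$, $\partial_rF>0$.
\end{theorem}

The choice $F(y)=\|y\|^2$ gives $W_2^2$. The form \eqref{eq:cF} parallels the scores that jointly elicit a minimizer and its Bayes risk \cite{fissler,frongillo}. The ISE barycenter leaves no such freedom.

\begin{theorem}[ISE barycenter]\label{thm:ise}
Let $U$ be any selection of the ISE barycenter, let $a$ be a divergence, and fix $M\ge3$. Then $\Alg(a,U)$ terminates at order $M$ if and only if $a$ is equivalent to the ISE.
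\end{theorem}

\subsection{Affine invariant methods}
Moment matching commutes with every invertible affine map $T$ of $\R^d$, and it is natural to ask the same of the assignment. We call the assignment \emph{affine invariant} if $a(Tx,T\theta)$ is equivalent to $a(x,\theta)$ for every $T$.

\begin{theorem}\label{thm:affine}
Fix $M\ge2$. A divergence gives an affine invariant assignment that terminates at order $M$ with moment matching if and only if it is equivalent, for some $\alpha<1/d$, to
\begin{equation}\label{eq:calpha}
c_\alpha(x,\theta)=\frac{(\det\Sigma)^\alpha}{2}\Big\{\tr(\Sigma^{-1}\Sigma_x)+(\mu_x-\mu)^\top\Sigma^{-1}(\mu_x-\mu)-d-\frac{\det(\Sigma^{-1}\Sigma_x)^\alpha-1}{\alpha}\Big\}.
\end{equation}
The case $\alpha=0$ is defined by continuity and equals $D_{\mathrm{KL}}(\phi_x\|\phi_\theta)$.
\end{theorem}

Determinant-based criteria are familiar in experimental design \cite{dawid}, and \cite{kanamori} classifies affine invariant composite scores on general densities. Theorem~\ref{thm:affine} shows that termination and invariance alone lead to powers of the determinant.

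\section{Examples}\label{sec:examples}
\subsection{A cycle with four components}
Let $d=1$, so that $W_2^2$ is the squared Euclidean distance between the pairs $(\mu,\sigma)$. Consider
\[
\tfrac1{301}\big\{50\,N(0,1)+200\,N(1,64)+50\,N(2,49)+N(50,1)\big\},
\]
with components $x_1,\ldots,x_4$ in this order. Table~\ref{tab:cycle} gives the moment-matched centers of two partitions. Wasserstein assignment turns each partition into the other.

\begin{table}[htbp]
\centering
\caption{Squared Wasserstein distances to the centers. The smaller distance in each pair is bold.}
\label{tab:cycle}
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{First partition}&\multicolumn{2}{c}{Second partition}\\
Cluster&$\{x_1,x_4\}$&$\{x_2,x_3\}$&$\{x_1,x_3\}$&$\{x_2,x_4\}$\\
Mean&$50/51$&$1.2$&$1$&$250/201$\\
Variance&$49.058$&$61.16$&$26$&$75.572$\\
\midrule
$x_1$&\textbf{37.01}&47.96&\textbf{17.80}&60.73\\
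$x_2$&0.99&\textbf{0.07}&8.42&\textbf{0.54}\\
$x_3$&\textbf{1.04}&1.31&4.61&\textbf{3.44}\\
$x_4$&2438.97&\textbf{2427.96}&\textbf{2417.80}&2436.35\\
\bottomrule
\end{tabular}
\end{table}

Theorem~\ref{thm:affine} supplies a simple repair. For $d=1$,
\[
c_{1/2}(x,\theta)=\frac{(\mu_x-\mu)^2+(\sigma_x-\sigma)^2}{2\sigma}.
\]
Thus, after dividing $W_2^2$ by the standard deviation of the center, the algorithm terminates on every univariate mixture.

\subsection{Common divergences with moment matching}\label{sec:common}
Let $x_\pm$ have means $\pm(2^{-1/2},0,\ldots,0)^\top$ and covariance $\diag(1/2,1,\ldots,1)$. Let $\theta_v$ have mean zero and covariance $\diag(v,1,\ldots,1)$. Moment matching merges $x_+$ and $x_-$, with equal weights, into $\theta_1$. Hence, under any Bregman divergence, they cannot both strictly prefer some $\theta_v$ to $\theta_1$.

Each divergence in Table~\ref{tab:common} has $a(x_+,\theta_v)=a(x_-,\theta_v)$ and a nonzero derivative at $v=1$. None is therefore equivalent to a Bregman divergence in the moment coordinates. By Theorem~\ref{thm:mean}, each has strict cycles for all $d\ge1$ and $M\ge2$. This includes the Hellinger distance, which is an increasing function of the Bhattacharyya divergence.

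\begin{table}[htbp]
\centering
\caption{Divergences that cycle with moment matching.}
\label{tab:common}
\begin{tabular}{llc}
\toprule
Name&$a(x,\theta)$&$\partial_va(x_+,\theta_v)$ at $v=1$\\
\midrule
Wasserstein&$W_2^2(\phi_x,\phi_\theta)$&$1-2^{-1/2}$\\
ISE&$\|\phi_x-\phi_\theta\|_{L^2}^2$&$(4\pi)^{-(d-1)/2}\big\{\frac{4e^{-1/6}}{9\sqrt{3\pi}}-\frac1{4\sqrt\pi}\big\}<0$\\
Reverse KL&$D_{\mathrm{KL}}(\phi_\theta\|\phi_x)$&$1/2$\\
Jeffreys&$D_{\mathrm{KL}}(\phi_\theta\|\phi_x)+D_{\mathrm{KL}}(\phi_x\|\phi_\theta)$&$1/2$\\
Bhattacharyya&$-\log\int(\phi_x\phi_\theta)^{1/2}$&$1/36$\\
Cauchy--Schwarz&$-\log\{\int\phi_x\phi_\theta/(\|\phi_x\|_{L^2}\|\phi_\theta\|_{L^2})\}$&$-1/36$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
Among clustering-based methods with an analytic divergence and a regular update, the CTD framework contains every method that always terminates. For each of the three common updates, we have listed the assignments that can be used with it.

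These are worst-case results, and they do not say how often a mismatched method cycles on typical data. They also leave open whether the absence of cycles at $M=2$ suffices for general updates, as it does for moment matching.

\appendices

\section{Construction of Cycles}
In this appendix and the next, $U$ is smooth, $H=H_a$, $\gamma=-\nabla a$, and $\langle p,q\rangle_\theta=p^\top H(\theta)q$.

\subsection{A Spectral Criterion}
Fix distinct centers $\theta_1,\ldots,\theta_M$. We call $x$ a \emph{tie} between $\theta_m$ and $\theta_l$ if
\[
a(x,\theta_m)=a(x,\theta_l)<a(x,\theta_k)\quad(k\ne m,l),\qquad n:=\nabla_x\{a(x,\theta_l)-a(x,\theta_m)\}\ne0.
\]
To a tie we attach two vectors $u,v\in(\R^D)^M$. The $m$th and $l$th blocks of $u$ are $\psi(x,\theta_m)$ and $-\psi(x,\theta_l)$. Those of $v$ are $\gamma(x,\theta_m)$ and $-\gamma(x,\theta_l)$. All other blocks are zero.

\begin{lemma}\label{lem:cycle}
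For $i=1,\ldots,R$, let $x_i$ be a tie between $\theta_{m_i}$ and $\theta_{l_i}$, with vectors $u_i,v_i,n_i$. Let $\alpha_m,\beta_i\ge0$ and $\Lambda=\diag(\alpha_1I,\ldots,\alpha_MI)$. If
\[
J=\Lambda\sum_i\beta_iu_iv_i^\top
\]
has an eigenvalue outside $[0,\infty)$, then $\Alg(a,U)$ has a strict cycle of order $M$.
\end{lemma}

\begin{proof}
We may assume that the ties are distinct and, by continuity of eigenvalues, that all $\alpha_m$ and $\beta_i$ are positive.

We first construct a periodic sequence. The $R\times R$ matrix $A_{ij}=\beta_iv_i^\top\Lambda u_j$ has the same nonzero eigenvalues as $J$. Thus $A\zeta=\kappa e^{\mathrm i\varphi}\zeta$ for some $\zeta\ne0$, $\kappa>0$, and $\varphi\in(0,2\pi)$. Choose integers $0<q<p$ such that $\varphi'=2\pi q/p$ satisfies $|\varphi-\varphi'|<\pi/(Rp)$. This is immediate if $\varphi/2\pi$ is rational, and otherwise follows from Dirichlet's approximation theorem.

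Multiply $\zeta$ by a complex number of modulus one so that, whenever $\zeta_i\ne0$, the closed interval between $\arg\zeta_i+\varphi$ and $\arg\zeta_i+\varphi'$ contains no multiple of $\pi/p$. This is possible because the excluded phases have measure at most $R|\varphi-\varphi'|<\pi/p$ modulo $\pi/p$. For integers $t$, put
\[
s_i^t=|\zeta_i|\cos(t\varphi'+\arg\zeta_i),\qquad
h_i^t=v_i^\top\Lambda\sum_js_j^tu_j=\frac{\kappa|\zeta_i|}{\beta_i}\cos(t\varphi'+\arg\zeta_i+\varphi).
\]
We have
\[
\cos(t\varphi'+\chi)-\cos(t'\varphi'+\chi)=-2\sin\{(t+t')\varphi'/2+\chi\}\sin\{(t-t')\varphi'/2\},
\]
and the first sine does not vanish for $\chi$ in the interval above. Hence the periodic sequence $s^t$ is nonconstant, and
\begin{equation}\label{eq:sign}
\sign(h_i^t-h_i^{t'})=\sign(s_i^{t+1}-s_i^{t'+1})\quad\text{for all }i,t,t'.
\end{equation}
Let $s_{i0}<\cdots<s_{ik_i}$ be the distinct values of $s_i^t$. By \eqref{eq:sign}, there are thresholds $\tau_{i1}<\cdots<\tau_{ik_i}$ such that $h_i^t>\tau_{ij}$ if $s_i^{t+1}\ge s_{ij}$, and $h_i^t<\tau_{ij}$ otherwise.

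We now construct the mixture, with weights given up to normalization. It has a heavy component $\theta_m$ of weight $1/\alpha_m$ for each $m$. It has a light component $x_{ij}=x_i+\epsilon z_{ij}$ of weight $\epsilon(s_{ij}-s_{i,j-1})$ for each $i$ and $1\le j\le k_i$, where $z_{ij}$ is chosen below. Let the partition $P^t$ put $\theta_m$ in cluster $m$, and put $x_{ij}$ in cluster $m_i$ if $s_i^t\ge s_{ij}$ and in cluster $l_i$ otherwise.

The components near $x_i$ contribute weight $\epsilon(s_i^t-s_{i0})$ to cluster $m_i$ and $\epsilon(s_{ik_i}-s_i^t)$ to cluster $l_i$. By \eqref{eq:influence}, the centers of $P^t$ are
\[
(\theta_m^t)_m=(\theta_m)_m+\epsilon\Big(\xi+\Lambda\sum_is_i^tu_i\Big)+O(\epsilon^2),
\]
where $\xi$ depends neither on $t$ nor on the $z_{ij}$. Since $n_i\ne0$, we can choose $z_{ij}$ with $n_i^\top z_{ij}=-\tau_{ij}-v_i^\top\xi$. Then
\[
a(x_{ij},\theta_{l_i}^t)-a(x_{ij},\theta_{m_i}^t)=\epsilon(h_i^t-\tau_{ij})+O(\epsilon^2).
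\]
For small $\epsilon>0$, all components are distinct, every other center is strictly farther from $x_{ij}$, and every heavy component strictly prefers its own center. The assignment step therefore produces $P^{t+1}$, with unique nearest centers. By periodicity, one $\epsilon$ works for all $t$.
\end{proof}

If $\alpha_m=0$, the $m$th block row of $J$ vanishes. It is then enough to examine the principal submatrix on the centers with $\alpha_m>0$, which we call \emph{mobile}.

\subsection{Ties between Nearby Centers}
\begin{lemma}\label{lem:near}
Let $\theta_s=\theta+se+o(s)$ with $\langle e,e\rangle_\theta=1$, and let $\langle z,e\rangle_\theta=1/2$. Let any further centers be fixed and different from $\theta$. For small $s>0$ there is a tie $y_s=\theta+sz+o(s)$ between $\theta$ and $\theta_s$, and
\[
\psi(y_s,\theta)=sz+o(s),\qquad \psi(y_s,\theta_s)=s(z-e)+o(s),\qquad\gamma(y_s,\theta)=sH(\theta)z+o(s).
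\]
\end{lemma}

\begin{proof}
The function $a$ and its full gradient vanish on the diagonal. Its second-order Taylor polynomial at $(\theta,\theta)$, evaluated at $(x',\theta')$, is therefore $\frac12\langle x'-\theta',x'-\theta'\rangle_\theta$. For $y=\theta+s(z+\tau e)$, it follows that $s^{-2}\{a(y,\theta)-a(y,\theta_s)\}\to\tau$, uniformly for $|\tau|\le1$. The intermediate value theorem gives a zero with $\tau=o(1)$. The gradient of $a(y,\theta)-a(y,\theta_s)$ in $y$ is $sH(\theta)e+o(s)\ne0$, and the further centers are strictly farther for small $s$. The expansions follow from Taylor's formula and from $\partial_x\psi=I=-\partial_\theta\psi$ on the diagonal.
\end{proof}

\section{Proof of the Converse Theorem}\label{app:main}
Let $\Nb$ be an open neighborhood of the diagonal on which the mixed Hessian $\nabla_x\nabla a$ is nonsingular and $\gamma^\top\psi>0$ for $x\ne\theta$. It exists by the Taylor expansions just used.

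Suppose $(x,\theta)\in\Nb$, $x\ne\theta$, and $e\ne0$ satisfies $\gamma(x,\theta)^\top e=0$. Then there is a curve $\theta_s=\theta+se+O(s^2)$ on which $a(x,\cdot)$ is constant. We call it a \emph{level curve} in direction $e$. Since the mixed Hessian is nonsingular, $x$ is a tie between $\theta$ and $\theta_s$ for small $s>0$, provided the other centers are farther from $x$.

Lemmas~\ref{lem:one}--\ref{lem:eta} assume the hypotheses of Proposition~\ref{prop:cost}. Every matrix $J$ in Lemma~\ref{lem:cycle} then has its spectrum in $[0,\infty)$. So does every limit of the submatrices on the mobile centers.

\subsection{One Mobile Center}
\begin{lemma}\label{lem:one}
There is an analytic $\rho>0$ on $\Nb$ such that $\gamma(x,\theta)=\rho(x,\theta)H(\theta)\psi(x,\theta)$.
\end{lemma}

\begin{proof}
Fix $(x,\theta)\in\Nb$ with $x\ne\theta$, and choose linear coordinates with $H(\theta)=I$. Since $D\ge2$, there is a unit vector $e$ orthogonal to $\gamma=\gamma(x,\theta)$. Let $\theta_s$ be a level curve in direction $e$. As centers take $\theta$, $\theta_s$, and $M-2$ fixed distinct points at which $a(x,\cdot)>a(x,\theta)$. Such points exist because $\gamma\ne0$.

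Let only $\theta$ be mobile, with $\alpha_1=1$. Use the tie $x$ with coefficient $\beta=1/(\gamma^\top\psi)$, and the tie $y_s$ of Lemma~\ref{lem:near} with coefficient $1/(s^2\|z\|^2)$. As $s\to0$, the mobile block of $J$ tends to
\[
\frac{\psi\gamma^\top}{\gamma^\top\psi}+\frac{zz^\top}{\|z\|^2},
\quad\text{which has the eigenvalues}\quad
1\pm\Big\{\frac{(\gamma^\top z)(\psi^\top z)}{(\gamma^\top\psi)\|z\|^2}\Big\}^{1/2}.
\]
These are real, so $(\gamma^\top z)(\psi^\top z)\ge0$ whenever $z^\top e=1/2$. By scaling and continuity this holds for all $z$. Two nonzero linear forms with a nonnegative product are positive multiples of each other. This defines a positive analytic $\rho$ off the diagonal.

Near a diagonal point, use $(p,\theta)$ with $p=H\psi$ as analytic coordinates. The identity $p_1\gamma_2=p_2\gamma_1$ shows that $\gamma_1$ vanishes on $\{p_1=0\}$. Hence $\rho=\gamma_1/p_1$ extends analytically. It equals one on the diagonal because $\gamma=p+O(\|p\|^2)$.
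\end{proof}

\subsection{Two Mobile Centers}
\begin{lemma}\label{lem:two}
Let $M\ge3$. Let $x_1,x_2$ be ties for the pair of centers $\theta,\theta'$, with all $(x_i,\theta)$ and $(x_i,\theta')$ in $\Nb$. Put $p_i=\psi(x_i,\theta)$, $q_i=\psi(x_i,\theta')$, $\rho_i=\rho(x_i,\theta)$, and $\rho_i'=\rho(x_i,\theta')$. If $p_1,p_2$ are linearly independent and $\langle q_1,q_2\rangle_{\theta'}>0$, then $\rho_1'/\rho_1=\rho_2'/\rho_2$.
\end{lemma}

\begin{proof}
Changing the basis separately in each block of $J$ preserves its spectrum. We therefore express vectors at $\theta$ and at $\theta'$ in orthonormal bases for the respective inner products.

Choose a unit vector $e$ with $p_1^\top e<0$ and $p_2^\top e<0$. For small $s>0$, the point $\theta+se$ is strictly farther than $\theta$ from both $x_1$ and $x_2$. As centers take $\theta$, $\theta'$, $\theta+se$, and $M-3$ further fixed points of this form. Let only $\theta$ and $\theta'$ be mobile, with $\alpha_1=\alpha>0$ and $\alpha_2=1$.

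By Lemma~\ref{lem:near}, ties between $\theta$ and $\theta+se$ can add, in the limit $s\to0$, any nonnegative combination of matrices $zz^\top$ with $z^\top e=1/2$ to the first diagonal block. Such combinations are dense among the positive semidefinite matrices. Give $x_i$ the coefficient $\beta_i=1/(\rho_i'\|q_i\|^2)$. It follows that, for all $P\succeq0$ and $\alpha>0$, the matrix
\begin{equation}\label{eq:block}
\begin{pmatrix}P+\alpha S_1&-\alpha B\\-C&S_2\end{pmatrix}
\end{equation}
has real spectrum, where
\[
S_1=\sum_i\beta_i\rho_ip_ip_i^\top,\quad B=\sum_i\beta_i\rho_i'p_iq_i^\top,\quad C=\sum_i\beta_i\rho_iq_ip_i^\top,\quad S_2=\sum_i\frac{q_iq_i^\top}{\|q_i\|^2}.
\]
Since $q_1^\top q_2>0$, the largest eigenvalue $\kappa$ of $S_2$ is simple. Its unit eigenvector $f$ in the direction $q_1/\|q_1\|+q_2/\|q_2\|$ satisfies $q_i^\top f>0$.

For a unit vector $z$, let $P_0=\frac\kappa2(I+zz^\top)$. For small $\alpha$ we may take $P=P_0-\alpha S_1$. Then \eqref{eq:block} is similar to
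\[
\begin{pmatrix}P_0&0\\0&S_2\end{pmatrix}-\sqrt\alpha\begin{pmatrix}0&B\\C&0\end{pmatrix}.
\]
The first matrix is symmetric and has $\kappa$ as a double eigenvalue, with eigenvectors $(z,0)$ and $(0,f)$. To first order, such an eigenvalue splits according to the eigenvalues of the perturbation compressed to its eigenspace \cite[Section II.2.3]{kato}. We obtain the eigenvalues
\[
\kappa\pm\sqrt\alpha\,\{(z^\top Bf)(z^\top C^\top f)\}^{1/2}+o(\sqrt\alpha).
\]
Hence $(z^\top Bf)(z^\top C^\top f)\ge0$ for all $z$. The nonzero vectors $Bf=\sum_i\beta_i\rho_i'(q_i^\top f)p_i$ and $C^\top f=\sum_i\beta_i\rho_i(q_i^\top f)p_i$ are thus proportional. Comparing the coefficients of $p_1$ and $p_2$ completes the proof.
\end{proof}

Define analytic one-forms on $\Theta$ by
\[
\omega_x=-\{H(\theta)\psi(x,\theta)\}^\top\mathrm d\theta,\qquad \eta=\{\mathrm d\log\rho(x,\theta)\}\big|_{x=\theta}.
\]
Lemma~\ref{lem:one} says that $\mathrm da=\rho\,\omega_x$ on $\Nb$. Consequently,
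\begin{equation}\label{eq:domega}
\mathrm d\omega_x=-\mathrm d\log\rho\wedge\omega_x\quad\text{on }\Nb.
\end{equation}

\begin{lemma}\label{lem:eta}
On $\Nb$ we have $(\mathrm d\log\rho-\eta)\wedge\omega_x=0$.
\end{lemma}

\begin{proof}
Fix $(x,\theta)\in\Nb$ with $x\ne\theta$.

\textbf{Case I} ($M\ge3$). Put $p=\psi(x,\theta)$, and let $\langle e,e\rangle_\theta=1$ and $\langle p,e\rangle_\theta=0$. Take a level curve $\theta_s$ in direction $e$, and the tie $y_s$ of Lemma~\ref{lem:near} with $z=p+e/2$. For small $s>0$, the vectors $p$ and $\psi(y_s,\theta)$ are independent, and
\[
\langle\psi(x,\theta_s),\psi(y_s,\theta_s)\rangle_{\theta_s}=s\langle p,p\rangle_\theta+o(s)>0.
\]
Lemma~\ref{lem:two} gives
\[
\log\rho(x,\theta_s)-\log\rho(x,\theta)=\log\rho(y_s,\theta_s)-\log\rho(y_s,\theta).
\]
Divide by $s$ and let $s\to0$. Since $y_s\to\theta$, the form $\mathrm d\log\rho-\eta$ vanishes on $e$. It therefore vanishes on the kernel of $\omega_x$, as required.

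\textbf{Case II} ($U$ is the mean). Here $\omega_x=\sum_{i,j}H_{ij}(\theta-x)_j\,\mathrm d\theta_i$. By the symmetry of $H$,
\[
\mathrm d\omega_x=\sum_{i,j}(\theta-x)_j\,\mathrm dH_{ij}\wedge\mathrm d\theta_i.
\]
At the fixed point $\theta$, both forms are linear in $x-\theta$. Apply \eqref{eq:domega} with $\theta+s(x-\theta)$ in place of $x$, divide by $s$, and let $s\to0$. This gives $\mathrm d\omega_x=-\eta\wedge\omega_x$. Comparison with \eqref{eq:domega} proves the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cost}}
\begin{proof}
We first construct $c$. Fix $x$ and a two-dimensional plane through it. The small sublevel sets of $a(x,\cdot)$ near $x$ in this plane are smooth discs shrinking to $x$. By Lemma~\ref{lem:eta}, $\eta$ and $\mathrm d\log\rho(x,\cdot)$ have the same integral over the boundary of each disc, namely zero. By Stokes' theorem, $\mathrm d\eta$ vanishes at $x$ on this plane. Thus $\eta$ is closed. Since $\Theta$ is convex, $\eta=\mathrm d\log g$ for an analytic $g>0$.

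By \eqref{eq:domega} and Lemma~\ref{lem:eta}, $\mathrm d(g\omega_x)=0$ near $x$, and hence on all of $\Theta$ by analyticity. Let $c(x,\theta)$ be the integral of $g\omega_x$ along the segment from $x$ to $\theta$. This function is analytic and satisfies \eqref{eq:osband}, $c(x,x)=0$, and $H_c=gH\succ0$.

We next show that $a(x,\cdot)$ is a function of $c(x,\cdot)$. The identity $\mathrm da\wedge\mathrm dc=0$ holds near $x$, and hence everywhere. On the connected set $\Theta\setminus\{x\}$ we have $\mathrm dc\ne0$. Using $c$ as a coordinate, each point of this set has a neighborhood on which $a=\Phi_{\mathrm{loc}}\circ c$, with $\Phi_{\mathrm{loc}}$ analytic on an open interval. Let $\Phi$ be the maximal analytic extension of one such function to an open interval. The set of points near which $a=\Phi\circ c$ is nonempty and open. It is also closed in $\Theta\setminus\{x\}$: at a limit point, $\Phi_{\mathrm{loc}}$ agrees with $\Phi$ on an open set, so it is a restriction of $\Phi$ by maximality. Therefore $a=\Phi\circ c$ on $\Theta\setminus\{x\}$.

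We then show that $\Phi$ is strictly increasing on the open interval $\mathcal I=c(x,\Theta\setminus\{x\})$. Suppose $\Phi'(c(x,\theta))<0$ for some $\theta\ne x$. Choose $\theta'\notin\{\theta,x\}$ with $c(x,\theta')=c(x,\theta)$, and $M-2$ distinct points at which $a(x,\cdot)>a(x,\theta)$. Give each of these $M$ points weight one and its own cluster, and add $x$ with a small weight $\epsilon$. By \eqref{eq:influence} and \eqref{eq:osband},
\[
c\big(x,U(\delta_\theta+\epsilon\delta_x)\big)=c(x,\theta)-\epsilon g\,\psi^\top H\psi+O(\epsilon^2),
\]
and likewise at $\theta'$. Whichever of these two clusters contains $x$, its center thus becomes strictly farther from $x$ under $a$ than the other center. The component $x$ alternates between them in a strict cycle, contrary to the hypothesis. Hence $\Phi'\ge0$ on $\mathcal I$. Being analytic and nonconstant, $\Phi$ is strictly increasing there.

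Finally, $\mathcal I$ contains an interval $(0,\delta)$, and $\Phi(t)\to0$ as $t\downarrow0$. If $0\in\mathcal I$, then $a(x,\theta)=0$ for some $\theta\ne x$, which is impossible. Thus $\mathcal I\subset(0,\infty)$, and $c$ is a divergence equivalent to $a$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:stable}}
For a regular update, \eqref{eq:osband} makes $U(\nu)$ a stationary point of $c_\nu$. The next lemma shows that it is the global minimizer.

\begin{lemma}\label{lem:global}
Let $U$ be regular. Suppose $c$ is analytic, $c(x,x)=0$, and $\nabla c=-L(\theta)\psi$ with $L(\theta)\succ0$. Then $U(\nu)$ is the unique minimizer of $c_\nu$ for every $\nu$. In particular, $c$ is a divergence.
\end{lemma}

\begin{proof}
Fix $\theta\ne U(\nu)$. For $t\in[0,1]$, let $\nu_t=(1-t)\nu+t\delta_\theta$ and $\theta_t=U(\nu_t)$. The Hessian $Q_t$ of $c_{\nu_t}$ at $\theta_t$ is nonsingular by regularity, and $Q_1=L(\theta)\succ0$. By continuity, $Q_t\succ0$ for all $t$. Differentiating
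\[
(1-t)\nabla c_\nu(\theta_t)+t\nabla c(\theta,\theta_t)=0
\]
gives $Q_t\dot\theta_t=\nabla c_\nu(\theta_t)/t$ for $t>0$. If $\nabla c_\nu(\theta_t)=0$ for such $t$, both gradients in the display vanish, so that $U(\nu)=\theta_t=\theta$, a contradiction. Therefore
\[
\frac{\mathrm d}{\mathrm dt}c_\nu(\theta_t)=t^{-1}\nabla c_\nu(\theta_t)^\top Q_t^{-1}\nabla c_\nu(\theta_t)>0,
\]
and $c_\nu(\theta)>c_\nu(U(\nu))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly 2) implies 1). Proposition~\ref{prop:cost} and Lemma~\ref{lem:global} show that 1) implies 3).

Assume 3). The objective \eqref{eq:J} does not increase along a run. It takes finitely many values, because every center is an initial center or the update of a subset of the components. Once the objective is constant, each component's current cluster remains among its nearest ones, so its label cannot increase. The labels, and hence the centers, are eventually constant. This proves 2), and the argument applies to any selection of barycenters, regular or not.

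For uniqueness, let $c$ and $c'$ both satisfy 3). Differentiating the stationarity condition for $\delta_\theta+\epsilon\delta_x$ at $\epsilon=0$ gives $\nabla c=-H_c\psi$ and $\nabla c'=-H_{c'}\psi$. These gradients are parallel, since $c(x,\cdot)$ and $c'(x,\cdot)$ have the same level sets. The values of $\psi(\cdot,\theta)$ cover a neighborhood of zero, so $H_{c'}=h(\theta)H_c$ for a scalar $h$. Thus $\mathrm dc'=h\,\mathrm dc$, and $\mathrm dh\wedge\mathrm dc(x,\cdot)=0$ for all $x$. At each point the forms $\mathrm dc(x,\cdot)$ span a space of dimension $D\ge2$, so $\mathrm dh=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
A strict cycle is described by finitely many strict inequalities, and $U$ is continuous. The cycle therefore persists under small perturbations. In particular, we can make the weights rational and split each component into nearby distinct components of one common weight.

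Take small disjoint closed balls around the distinct vectors of centers in the cycle. The hard iteration maps each ball to the center of the next. The soft iteration converges to the hard one uniformly on these balls as $\lambda\downarrow0$. For small $\lambda$ it maps each ball into the next, and so does not converge.
\end{proof}

\section{Classification of Assignment Rules}\label{app:class}
\subsection{Proof of Theorem~\ref{thm:mean}}
\begin{proof}
We have $\nabla B_F(x,\theta)=\nabla^2F(\theta)(\theta-x)$, so termination for $B_F$ follows from Lemma~\ref{lem:global} and Theorem~\ref{thm:main}. Conversely, suppose there is no strict cycle of order $M$. Proposition~\ref{prop:cost} gives an equivalent $c$ with $\nabla c=L(\theta)(\theta-x)$ and $L=gH_a\succ0$. Subtracting this identity at two values of $x$ shows that each column of $L$ is a gradient. Since $L$ is symmetric and $\Theta$ is convex, $L=\nabla^2F$ for an analytic $F$. Then $c$ and $B_F$ have the same gradient and vanish at $\theta=x$, so they are equal.
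\end{proof}

The next two proofs share a reduction. Suppose $\psi=-H_b^{-1}\nabla b$ for a divergence $b$, and the algorithm terminates at order $M\ge3$. Proposition~\ref{prop:cost} gives a divergence $c$ equivalent to $a$ with $\mathrm dc=K\,\mathrm db$, where $K(\theta)=H_cH_b^{-1}$ acts on covectors. The operator $K$ has positive eigenvalues and is self-adjoint for the inner product $H_b^{-1}$. Every $b(x,\cdot)$ belongs to the linear space
\[
V=\{f\in C^\infty(\Theta):\mathrm d(K\,\mathrm df)=0\}.
\]
A smooth, locally uniform limit of members of $V$ is in $V$, since the defining equation passes to the limit in the sense of distributions.

\subsection{Proof of Theorem~\ref{thm:w2}}
\begin{proof}
When $d=1$, the update is the mean of $y=(\mu,\sigma)$ and the braces in \eqref{eq:cF} vanish, so Theorem~\ref{thm:mean} applies.

Let $d\ge2$. Use the coordinates $y$ and $\Omega=\Sigma/r^2$, where $\Omega$ ranges over a set of dimension at least two. Put $C_X(\Omega)=\tr(X^{1/2}\Omega X^{1/2})^{1/2}$. Then
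\begin{equation}\label{eq:w2}
b=W_2^2=\|y_x\|^2+\|y\|^2-2\mu_x^\top\mu-2rC_{\Sigma_x}(\Omega)=\|y-y_x\|^2+2rr_x\{1-C_{\Omega_x}(\Omega)\}.
\end{equation}
The last braces and their gradient vanish at $\Omega=\Omega_x$. Hence $H_b$ is block diagonal in $(y,\Omega)$, with first block $2I$. Writing $C=C_{\Sigma_x}$ and $z=(\mu_x,C)$, direct differentiation gives
\begin{equation}\label{eq:dcF}
\tfrac12\mathrm db=(y-z)^\top\mathrm dy-r\,\mathrm dC,\qquad
\mathrm dc_F=(y-z)^\top\nabla^2F\,\mathrm dy-\partial_rF\,\mathrm dC.
\end{equation}
Thus $\nabla c_F=-L\psi$ with $L=\frac12\diag(\nabla^2F,r^{-1}\partial_rF\,I)H_b\succ0$. Sufficiency follows from Lemma~\ref{lem:global} and Theorem~\ref{thm:main}.

For necessity, vary $\mu_x$ and rescale $\Sigma_x$ in \eqref{eq:w2}. This shows that $V$ contains the coordinates $\mu_i$, the function $\|y\|^2$, and $rC_X$ for all $X\succ0$. Letting $X\to\xi\xi^\top$ with $\xi\ne0$, it also contains $\sqrt q$, where $q=\xi^\top\Sigma\xi$. With $k=\mathrm dq=\xi^\top(\mathrm d\Sigma)\xi$, this means
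\[
2q\,\mathrm d(Kk)=k\wedge Kk.
\]
This identity is polynomial in $\xi$, so it holds for complex $\xi$.

Fix $\theta$. For every complex $\xi\ne0$ with $q=0$, the covector $k$ is an eigenvector of $K$. Its eigenvalue does not depend on $\xi$. For $d\ge3$ this is because the projective quadric $q=0$ is connected. For $d=2$ the quadric consists of two conjugate points, and the eigenvalues of $K$ are real. A quadratic form vanishing on the quadric is a multiple of $q$, so these covectors span $\{\tr(A\,\mathrm d\Sigma):\tr(A\Sigma)=0\}$. This is the span of the entries of $\mathrm d\Omega$. Hence $K$ acts there as a scalar $h(\theta)>0$. Being self-adjoint, it also preserves the span of $\mathrm dy$.

Now put $C=(\xi^\top\Omega\xi)^{1/2}$ for real $\xi\ne0$. The condition $rC\in V$ reads
\[
C\,\mathrm d(K\,\mathrm dr)+\mathrm dC\wedge\{K\,\mathrm dr-\mathrm d(hr)\}=0.
\]
At each point, the forms $\mathrm d(rC)=k/(2\sqrt q)$ span all forms in $\mathrm d\Sigma$. Hence the pairs $(C,\mathrm dC)$ span all pairs consisting of a number and a form in $\mathrm d\Omega$. Since $\Omega$ has dimension at least two, we conclude that $K\,\mathrm dr=\mathrm d(hr)$.

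Each form $K\,\mathrm dy_i$ is now closed and lies in the span of $\mathrm dy$. It therefore equals $\mathrm dF_i$ for a function $F_i$ of $y$ alone, and we may take $F_{d+1}=hr>0$. The condition $\|y\|^2\in V$ gives $\sum_i\mathrm dy_i\wedge\mathrm dF_i=0$, so $(F_i)_i=\nabla F$ for an analytic $F$. The symmetric matrix $\nabla^2F$ represents $K$ on the span of $\mathrm dy$, and is thus positive definite. Finally, \eqref{eq:dcF} gives $c=2c_F$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ise}}\label{app:ise}
\begin{proof}
Let $b$ be the ISE and $n(\theta)=\|\phi_\theta\|_{L^2}^2=\det(4\pi\Sigma)^{-1/2}$, so that
\begin{equation}\label{eq:ise}
b(x,\theta)=n(x)+n(\theta)-2\phi(\mu_x;\mu,\Sigma+\Sigma_x).
\end{equation}
We first verify that $U$ exists and is smooth. For a cluster with normalized mixture density $f$, a barycenter minimizes $\ell(\theta)=n(\theta)-2\int f\phi_\theta$. This is negative for $\mu=0$ and $\Sigma$ a large multiple of $I$. As $\theta$ leaves every compact subset of $\Theta$, we have $\liminf\ell\ge0$. Indeed, along a subsequence either $n\to\infty$ while the integral stays bounded, or $\det\Sigma$ stays bounded below and the integral tends to zero. Thus the negative sublevel sets are compact and a minimizer exists.

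For the cluster in \eqref{eq:influence}, any minimizer $\hat\theta$ satisfies $\|\phi_{\hat\theta}-\phi_\theta\|_{L^2}\le2\|f-\phi_\theta\|_{L^2}=O(\|\epsilon\|)$. The same compactness, applied to $\phi_\theta$ in place of $f$, gives $\hat\theta\to\theta$. The implicit function theorem then yields \eqref{eq:influence} with $\psi=-H_b^{-1}\nabla b$.

To locate the zeros of $\psi$, reduce to $x=N(0,I)$ by an affine map. Stationarity of \eqref{eq:ise} in $\mu$ gives $\mu=0$. Stationarity in $\Sigma$ then gives $\Sigma=sI$ with $(2s)^{d/2+1}=(1+s)^{d/2+1}$, so $\theta=x$. Hence $U$ is smooth.

Sufficiency follows from the descent argument in the proof of Theorem~\ref{thm:main}. For necessity, letting $\|\mu_x\|\to\infty$ in \eqref{eq:ise} shows that $n\in V$, so the last term of \eqref{eq:ise} is in $V$ too. Multiplying that term by $\exp(\xi^\top\mu_x)$ and integrating over $\mu_x$ shows that $\exp(\xi^\top\mu+\xi^\top\Sigma\xi/2)\in V$ for all $\xi\in\R^d$. Put $k_1=\xi^\top\mathrm d\mu$ and $k_2=\xi^\top(\mathrm d\Sigma)\xi/2$. Separating the defining equation of $V$ by degree in $\xi$ gives
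\[
k_2\wedge Kk_2=0,\quad k_1\wedge Kk_2+k_2\wedge Kk_1=0,\quad k_1\wedge Kk_1+\mathrm d(Kk_2)=0,\quad \mathrm d(Kk_1)=0.
\]
By the first identity, $k_2$ is an eigenvector of $K$ for each $\xi\ne0$. Real projective space is connected, so the eigenvalue $h(\theta)$ does not depend on $\xi$. Thus $K=h$ on all forms in $\mathrm d\Sigma$. Since $n\in V$, we have $\mathrm dh\wedge\mathrm dn=0$, and hence $\mathrm dh$ involves only $\mathrm d\Sigma$.

The second identity gives $Kk_1=hk_1+jk_2$ for a scalar $j$. The third becomes $(jk_1+\mathrm dh)\wedge k_2=0$, whose $\mathrm d\mu\wedge\mathrm d\Sigma$ part forces $j=0$. Thus $K=hI$. The fourth identity gives $\mathrm dh\wedge k_1=0$, so $\mathrm dh=0$. Therefore $c$ is a constant multiple of $b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:affine}}
\begin{proof}
Work in moment coordinates. For a direction $(m,E)$, write $\dot\Sigma=E-\mu m^\top-m\mu^\top$. Let $F_\alpha=\{1-(\det\Sigma)^\alpha\}/(2\alpha)$ and $F_0=-\frac12\log\det\Sigma$. Differentiation gives $B_{F_\alpha}=c_\alpha$ and
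\begin{equation}\label{eq:hess}
\nabla^2F_\alpha[(m,E)]=(\det\Sigma)^\alpha\Big[m^\top\Sigma^{-1}m+\tfrac12\tr\{(\Sigma^{-1}\dot\Sigma)^2\}-\tfrac\alpha2\{\tr(\Sigma^{-1}\dot\Sigma)\}^2\Big].
\end{equation}
By the Cauchy--Schwarz inequality, this form is positive definite exactly when $\alpha<1/d$. An affine map with linear part $A$ multiplies $c_\alpha$ by $|\det A|^{2\alpha}$. This proves sufficiency.

Conversely, by Theorem~\ref{thm:mean} the assignment is given by some $B_F$. Each $T$ acts affinely on the moment coordinates, so $B_F(Tx,T\theta)=B_{F\circ T}(x,\theta)$. By invariance and the uniqueness in Theorem~\ref{thm:main}, this equals $\chi(T)B_F(x,\theta)$ for a constant $\chi(T)>0$. The map $\chi$ is a continuous homomorphism on the affine group, so $\chi(T)=|\det A|^{2\alpha}$ for some real $\alpha$.

In particular, the Hessian of $F$ at $N(0,I)$ is orthogonally invariant. Transporting it to a general Gaussian gives constants $\kappa,\kappa_1,\kappa_2$ with
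\[
\nabla^2F[(m,E)]=(\det\Sigma)^\alpha\Big[\kappa\,m^\top\Sigma^{-1}m+\kappa_1\tr\{(\Sigma^{-1}\dot\Sigma)^2\}+\kappa_2\{\tr(\Sigma^{-1}\dot\Sigma)\}^2\Big].
\]
At $N(0,I)$, compute the third derivative in the directions $(m,0),(m,0),(0,E)$ in two orders. This yields
\[
\kappa(\alpha\|m\|^2\tr E-m^\top Em)=-2(\kappa_1m^\top Em+\kappa_2\|m\|^2\tr E).
\]
Both sides are linear in $mm^\top$, and such matrices span the symmetric matrices. Replacing $mm^\top$ by $E$, we obtain
\[
\kappa_1\tr(E^2)+\kappa_2(\tr E)^2=\tfrac\kappa2\{\tr(E^2)-\alpha(\tr E)^2\}.
\]
Comparison with \eqref{eq:hess} gives $\nabla^2F=\kappa\nabla^2F_\alpha$. Hence $B_F=\kappa c_\alpha$, and positive definiteness requires $\kappa>0$ and $\alpha<1/d$.
\end{proof}

\end{document}
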